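# The Inverse Law: How Far the Gradient Spectral Head Can Be Shrunk in Least-Squares Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Subject variation in EEG produces a few dominant gradient singular values. The AGraSS optimizer shrinks this spectral head and keeps the residual. We determine how far such shrinkage can go when a linear layer is trained by minibatch least squares with Gaussian label noise and decaying step sizes. Without momentum, applying a bounded, continuous, positive function $g$ to the singular values gives almost-sure convergence on every such problem **if and only if $\sigma g(\sigma)$ is nondecreasing**. The head can therefore be inverted, but it cannot decay faster than $1/\sigma$. In high dimension, the necessity extends to bounded rules that use the whole spectrum and violate the corresponding inequality by a margin. AGraSS with exact singular vectors is such a rule. We construct a latent subject-variation problem on which its head rank is the true subject rank, yet without momentum it converges to the optimum with probability zero. With any fixed momentum, a large batch size $B$ and small steps, its excess risk remains at least of order $1/B$, with high probability, from an open set of initializations.

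## 1 Introduction

EEG decoders must learn a weak task signal in the presence of large differences between subjects. The AGraSS paper (Anonymous, 2027) traces these differences to the leading singular modes of the task gradient and explains the connection through a latent subject-variation model. Its optimizer lowers those modes to the root-mean-square level of the residual spectrum, then attenuates some of them further.

Several recent optimizers also give the head less weight than parts of the tail (Huang et al., 2026; Wu et al., 2026). With exact gradients there is great freedom here, since every positive choice of singular values gives a descent direction. Even random choices can converge (Shumaylov et al., 2026). Near an optimum, however, the singular vectors of a minibatch gradient are determined mostly by noise. This leads to our question: how much can the head be shrunk before the optimizer stops finding the correct weights?

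In this work, we answer the question for a linear layer with squared loss and Gaussian label noise. The relevant quantity is the product $\sigma_k\widehat\sigma_k$ of the original and shaped singular values. Our contributions are:

- **A lower bound on the head.** In high dimension, a bounded, momentum-free rule fails if it makes this product smaller, by a margin, on a subject mode than on the first residual mode (Theorem 1).
- **A counterexample for AGraSS.** Exact-SVD AGraSS fails with the true subject rank and an arbitrarily large head–tail gap. Fixed momentum does not remove the error floor (Theorem 2).
- **A matching guarantee.** For momentum-free rules $\widehat\sigma_k=g(\sigma_k)$ with $g$ bounded, continuous and positive, ordering the products is also sufficient, in every dimension and at every batch size (Theorem 3). We also give a convergent rule with fixed head rank (Proposition 2).

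## 2 Spectral Scaling Analysis

We first ask **(i)** how to measure the correctness of a spectral rule, **(ii)** when every rule points toward the optimum, and **(iii)** how a rule can point away from it.

### 2.1 Spectral rules on a linear layer

A *regression problem* has inputs $x\in\mathbb R^d$ whose law is not supported on a proper linear subspace, and labels
$$y=W_\star x+\zeta,\qquad \zeta\sim\mathcal N(0,\Gamma),\qquad \Gamma\succ0,$$
where $W_\star\in\mathbb R^{m\times d}$ and $\zeta$ is independent of $x$. Each step draws $B$ fresh independent samples and computes
$$G=\frac1B\sum_{b=1}^B(Wx_b-y_b)x_b^\top=\sum_{k=1}^r\sigma_ku_kv_k^\top,\qquad r=\min(m,d),$$
with $\sigma_1\ge\dots\ge\sigma_r$.

A *spectral rule* is a measurable map $\sigma\mapsto\widehat\sigma\in[0,\infty)^r$ with $\widehat\sigma_k=0$ whenever $\sigma_k=0$. Its update is $\Phi(G)=\sum_k\widehat\sigma_ku_kv_k^\top$. The nonzero singular values are almost surely distinct, so this is well defined. Training follows
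$$M_t=\beta M_{t-1}+(1-\beta)G_t,\qquad W_{t+1}=W_t-\eta_t\Phi(M_t),\qquad \eta_t=\eta t^{-\gamma},\tag{1}$$
with $M_0=0$, $\eta>0$ and a fixed $\gamma\in(1/2,1]$. **We take $\beta=0$ except in Theorem 2(b).**

A rule is *consistent* if $W_t\to W_\star$ almost surely for every regression problem, batch size, initialization and $\eta$. We write $\Delta=W-W_\star$ for the error and $h(\Delta)=\mathbb E\,\Phi(G)$ for the mean update.

### 2.2 Isotropic label noise hides the limit

**Proposition 1.** *If $\Gamma$ is a multiple of the identity, every bounded spectral rule satisfies $\langle\Delta,h(\Delta)\rangle\ge0$ for all $\Delta$.*

Subject variation alone therefore cannot reverse the mean update. A reversal also requires unequal noise across output directions.

### 2.3 Head and tail pull in opposite directions

A strong subject direction creates a large column in the gradient. A noisy output creates a large row. Their interaction is visible in
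$$X=\begin{pmatrix}t&b\\ c&0\end{pmatrix},\qquad c>b>0.$$
Here $\sigma_1\sigma_2=bc$ and $\sigma_1^2+\sigma_2^2=t^2+b^2+c^2$, so increasing $|t|$ raises $\sigma_1$ and lowers $\sigma_2$. Differentiating both identities gives
$$\Phi(X)_{11}=\sum_k\widehat\sigma_k\frac{\partial\sigma_k}{\partial t}=t\,\frac{\sigma_1\widehat\sigma_1-\sigma_2\widehat\sigma_2}{\sigma_1^2-\sigma_2^2}.\tag{2}$$
The head moves this weight in the correct direction and the tail moves it in the wrong direction. The tail wins exactly when $\sigma_1\widehat\sigma_1<\sigma_2\widehat\sigma_2$.

## 3 Theoretical Limits

We now show that ordinary minibatch sampling produces this configuration.

**Model and assumptions.** Fix a subject rank $q\ge1$ and levels $s_1>\dots>s_{q+1}>0$. Let $m=d=r$ be large and put $\alpha=r^{2/5}$. We use a regression version of the latent subject model, with a fresh subject for each sample:
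$$x=Qa+\varepsilon,\qquad Q=(e_1,\dots,e_q),\qquad a\sim\mathcal N\big(0,\operatorname{diag}(\alpha^2s_j^2-1)_{j\le q}\big),$$
where $\varepsilon\sim\mathcal N(0,I_r)$ is independent of $a$. The target $W_\star$ is arbitrary. The input covariance and the base label-noise covariance are
$$\Sigma=\operatorname{diag}(\alpha^2s_1^2,\dots,\alpha^2s_q^2,1,\dots,1),\qquad \Gamma_r=\frac{\operatorname{diag}(\alpha^2s_{q+1}^2,1,\dots,1)}{\alpha^2r}.\tag{3}$$
The excess risk is $\mathcal E(W)=\frac12\|\Delta\Sigma^{1/2}\|_F^2$. Define the spectral window
$$\mathcal W_\delta=\{\sigma:\ |\sigma_k-s_k|\le\delta\text{ for }k\le q+1,\quad\sigma_{q+2}\le\delta\}.$$

**Theorem 1 (Lower bound on the head).** *For every $\delta>0$ there is $r_0=r_0(q,s,\delta)$ with the following property. Let $r\ge r_0$, and let a spectral rule satisfy $\|\widehat\sigma\|_\infty\le1$ everywhere. Suppose that for some $i\le q$, throughout $\mathcal W_\delta$,*
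$$\|\widehat\sigma\|_\infty\ge\delta r^{-1/2},\qquad \sigma_i\widehat\sigma_i\le\sigma_{q+1}\widehat\sigma_{q+1}-\delta\|\widehat\sigma\|_\infty.\tag{4}$$
*Then for all sufficiently large $B$, on the problem (3) with $\Gamma=B\Gamma_r$,*
$$\mathbb P(W_t\to W_\star)=0$$
*for every initialization and every $\eta$. If $\Phi(cG)=\Phi(G)$ for all $c>0$, the same holds with $\Gamma=\Gamma_r$.*

The theorem assumes neither continuity nor any particular form for the rule. For $\delta\le1$, both bounds on $\|\widehat\sigma\|_\infty$ hold automatically when the update has unit Frobenius norm. For a rule that preserves the residual, the theorem gives the limit
$$\widehat\sigma_i\ge\sigma_{q+1}^2/\sigma_i,\tag{5}$$
in the sense that (5) cannot fail by a margin throughout a window.

We apply this to AGraSS. Let $R$ be the residual after removing the top $K$ modes, and let $\sigma_{\rm res}=\|R\|_F/\sqrt{r-K}$. AGraSS uses
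$$\widehat M=R+\sum_{k\le K}a_k\sigma_{\rm res}u_kv_k^\top,\qquad \Phi(M)=\widehat M/\|\widehat M\|_F.\tag{6}$$
We use exact singular vectors, omit weight decay and the numerical stabilizer, and absorb the RMS constant into $\eta$. We set $\Phi=0$ when $R=0$. The rank $K$ and coefficients $a_k\in(0,1]$ are fixed before training.

**Theorem 2 (AGraSS is inconsistent).** *Fix $q$ and the levels $s$. For all sufficiently large $r$, consider (3) with $\Gamma=\Gamma_r$, and the rule (6) with $K=q$ and any $a_k\in(0,1]$.*

*(a) If $\beta=0$ and $B$ is sufficiently large, then $\mathbb P(W_t\to W_\star)=0$ for every initialization and every $\eta$.*

*(b) For every $\beta\in[0,1)$ there are $c>0$ and $B_0$ with the following property. For each $B\ge B_0$, there are a constant $C_B$ and a nonempty open set of initializations from which*
$$\mathbb P\big(\mathcal E(W_T)\ge c/B\big)\ge1-C_B\eta\qquad\text{for every }T\text{ and }\eta.$$

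The gap $s_q/s_{q+1}$ may be arbitrarily large. The failure comes from the anchor: $\sigma_{\rm res}$ averages over the whole residual, whereas (5) depends on its largest singular value. Subject-aware attenuation lowers the head further and increases the violation. Proofs are in the appendix.

## 4 Maximal Head Shrinkage

### 4.1 Key insight

Exact inversion above a threshold $\tau$ is the gradient of
$$\psi_\tau(X)=\sum_k\log\max(1,\sigma_k/\tau).$$
This potential is not convex. However, its exponential is convex and even in each column separately, because minors are affine in each column. In the eigenbasis of the minibatch input covariance, the gradient columns are conditionally independent Gaussians. We can therefore determine the sign of the mean update one column at a time.

### 4.2 The exact threshold

**Theorem 3 (Inverse law).** *Let $g:(0,\infty)\to(0,\infty)$ be bounded and continuous, and set $\widehat\sigma_k=g(\sigma_k)$ for $\sigma_k>0$. This rule is consistent if and only if $\sigma g(\sigma)$ is nondecreasing. If it is not nondecreasing, there are a batch size and a latent subject problem with $q=1$ on which $\mathbb P(W_t\to W_\star)=0$ from every initialization.*

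Three consequences follow for momentum-free training.

- Among these rules, the smallest consistent one that preserves all singular values up to $\tau$ is
$$g_\tau(\sigma)=\min(\sigma,\ \tau^2/\sigma).$$
Indeed, consistency forces $\sigma g(\sigma)\ge\tau^2$ for $\sigma\ge\tau$. This rule attains (5) when $\sigma_{q+1}=\tau$.
- The damped powers $(GG^\top+\tau^2I)^{-p}G$, with $p\ge1/2$, are consistent exactly when $p\le1$.
- Exact orthogonalization ($g=1$) and spectral clipping ($g=\min(\sigma,\tau)$) converge on the problem of Theorem 2.

### 4.3 A rule with fixed head rank

The rule $g_\tau$ lets the head rank vary. A fixed rank is also possible, using only the quantities that AGraSS already computes.

**Proposition 2.** *Let $1\le K<r$ and $\tau>0$. The following rule is consistent on $m\times d$ problems:*
$$\Phi(G)=\frac{R}{\|R\|_F^2+(m-K)\tau^2}+\sum_{k\le K}\frac{\sigma_k}{\sigma_k^2+\tau^2}\,u_kv_k^\top.$$

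The residual is preserved up to a scalar. Relative to that residual, the head is anchored at approximately $\|R\|_F^2/\sigma_k$ when $\tau$ is small.

## 5 Related works

**Spectral shaping.** Muon flattens the spectrum (Jordan et al., 2024), and Jiang et al. (2026) analyze spectral clipping. Spectra (Huang et al., 2026) uses (6) with $a_k=1$, so Theorem 2 also covers its exact-SVD form with $K=q$. Su (2025) derives order-preserving updates from an isotropic curvature model.

The closest work is Shumaylov et al. (2026). They introduce the family $(GG^\top)^{-p}G$, single out $p=1$ for its equivariance, and prove convergence of broad classes of spectral rules with exact gradients. Wu et al. (2026) give stochastic bounds, with a batch-dependent noise floor, for rules that weight the bulk above the head. We show when the error vanishes at a fixed batch size, and that $p=1$ is the exact endpoint for the damped family.

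**Noise and nonconvergence.** Paquette et al. (2026) study spectral optimizers in high-dimensional least squares. Chen et al. (2026) study how noise structure changes Muon's mean update. Earlier counterexamples use skewed noise or nonsmooth losses (Karimireddy et al., 2019; Parshakova et al., 2026), or a designed oracle that hides the gradient from a selected subspace (PreFira, 2026). Our example uses ordinary Gaussian regression, and it applies even when every shaped singular value is positive.

**Tools.** Proving convergence through $\langle\Delta,h(\Delta)\rangle>0$ is the pseudogradient method of Polyak and Tsypkin (1973). Lemma 3 uses a strict form of Anderson's (1955) inequality, obtained from Prékopa's (1973) theorem. Expressing products of singular values through exterior powers is classical, as is the frozen-iterate comparison that we use for momentum.

## 6 Conclusion

For momentum-free least squares with Gaussian label noise, inverse scaling is the exact limit for bounded, continuous, positive functions of individual singular values. AGraSS can cross this limit even when its head rank equals the subject rank.

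Our counterexamples need many outputs and a large batch, and we have not optimized these sizes. The results concern a linear layer and make no claim about accuracy on EEG benchmarks. We have not proved the positive results with momentum, or that ordered products suffice for every rule that uses the whole spectrum.

## A Appendix

### A.1 Gradient law and proof of Proposition 1

**Setting.** Let $S=B^{-1}\sum_bx_bx_b^\top$. Conditioning on the inputs shows that we may write
$$G=\Delta S+B^{-1/2}\Gamma^{1/2}ZS^{1/2},\tag{7}$$
where $Z$ is a standard Gaussian matrix independent of $S$. If $(\lambda_j,f_j)$ are orthonormal eigenpairs of $S$, the columns
$$Gf_j\sim\mathcal N(\lambda_j\Delta f_j,\ \lambda_j\Gamma/B)\tag{8}$$
are conditionally independent. This conditional law is continuous in $\Delta$ in total variation, so $h$ is continuous for every bounded rule. Every rule also satisfies $\Phi(OGO')=O\Phi(G)O'$ for orthogonal $O,O'$.

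*Proof of Proposition 1.* Let $\Gamma=\nu^2I$ and $\kappa=B/\nu^2$, and condition on $S$. By (8), the law of $G$ has density proportional to $e^{\kappa\langle\Delta,G\rangle}$ relative to its law at zero error. The latter law is invariant under left orthogonal multiplication. Under it, we may take $(u_k)$ to be a uniform frame independent of $(\sigma_k,v_k)$.

Put $p_k=u_k^\top\Delta v_k$. Averaging $\langle\Delta,\Phi(G)\rangle e^{\kappa\langle\Delta,G\rangle}$ over the signs of the $u_k$ gives
$$\sum_k\widehat\sigma_k\,p_k\sinh(\kappa\sigma_kp_k)\prod_{l\ne k}\cosh(\kappa\sigma_lp_l)\ge0.\qquad\square$$

### A.2 Proof of the lower bound

We first show that one update entry is negatively correlated with the corresponding gradient entry. This gives an unstable direction at the optimum, which then rules out convergence.

Let $\xi=\Gamma_r^{1/2}Z\Sigma^{1/2}$.

**Lemma 1.** *Under the hypotheses of Theorem 1, $\mathbb E[\xi_{1i}\Phi(\xi)_{1i}]<0$.*

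*Proof.* All constants and $o(1)$ terms in this proof depend only on $(q,s,\delta)$, and limits are as $r\to\infty$.

*Step 1: the spectrum.* Split off the first row and the first $q$ columns:
$$\xi=\begin{pmatrix}\theta^\top&p^\top\\ A&D\end{pmatrix}.$$
The entries are independent centered Gaussians. Their standard deviations are $s_js_{q+1}r^{-1/10}$ for $\theta_j$, $s_{q+1}r^{-1/2}$ in $p$, $s_jr^{-1/2}$ in column $j$ of $A$, and $r^{-9/10}$ in $D$.

By standard Gaussian tail bounds, the following event $\Omega$ has probability at least $1-Ce^{-cr^{1/10}}$:
$$\|\theta\|\le r^{-1/20},\qquad \|D\|_{\rm op}+\big|\|p\|^2-s_{q+1}^2\big|+\|A^\top A-\operatorname{diag}(s_1^2,\dots,s_q^2)\|_{\rm op}\le Cr^{-2/5}.$$
Work on $\Omega$. Setting $\theta$ and $D$ to zero leaves a matrix whose nonzero singular values are those of $A$ together with $\|p\|$. Weyl's inequality gives $\sigma_k=s_k+o(1)$ for $k\le q+1$, and $\sigma_{q+2}=o(1)$. Hence $\sigma\in\mathcal W_\delta$.

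*Step 2: the singular vectors.* Block multiplication gives
$$\xi\xi^\top e_1=s_{q+1}^2e_1+o(1),\qquad \xi^\top\xi e_i=s_i^2e_i+\theta_i\xi^\top e_1+\omega,\qquad\|\omega\|\le Cr^{-2/5}.$$
Expanding the first identity in the basis $(u_k)$ gives $\sum_{k\ne q+1}u_k(1)^2=o(1)$. Pairing the second with $v_k$ gives
$$(\sigma_k^2-s_i^2)v_k(i)=\theta_i\sigma_ku_k(1)+\langle v_k,\omega\rangle.\tag{9}$$

*Step 3: the update entry.* For $k\ne i$, set
$$\ell_k=\frac{\widehat\sigma_k-\widehat\sigma_i\sigma_k/\sigma_i}{\sigma_k^2-s_i^2}.$$
The levels are distinct and positive, so $|\ell_k|\le C\|\widehat\sigma\|_\infty$. Using $\theta_i=\sum_k\sigma_ku_k(1)v_k(i)$ and (9),
$$\Phi(\xi)_{1i}=\theta_i\Big[\frac{\widehat\sigma_i}{\sigma_i}+\sum_{k\ne i}\ell_k\sigma_ku_k(1)^2\Big]+\sum_{k\ne i}\ell_ku_k(1)\langle v_k,\omega\rangle.$$
By Cauchy–Schwarz, the last sum has magnitude at most $Cr^{-2/5}\|\widehat\sigma\|_\infty$. By Steps 1 and 2, the bracket equals
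$$\frac{\widehat\sigma_i}{\sigma_i}+\ell_{q+1}\sigma_{q+1}+o(\|\widehat\sigma\|_\infty)=\frac{\sigma_i\widehat\sigma_i-\sigma_{q+1}\widehat\sigma_{q+1}}{\sigma_i^2-\sigma_{q+1}^2}+o(\|\widehat\sigma\|_\infty).$$
Condition (4) now gives, on $\Omega$,
$$\theta_i\Phi(\xi)_{1i}\le\|\widehat\sigma\|_\infty\big(-c\theta_i^2+Cr^{-2/5}|\theta_i|\big).$$

*Step 4: the expectation.* We split it into three parts.

- On $\Omega\cap\{|\theta_i|\ge(2C/c)r^{-2/5}\}$, the bound is at most $-\frac c2\delta r^{-1/2}\theta_i^2$. Since $\theta_i$ has variance of order $r^{-1/5}$, this part contributes at most $-c'r^{-7/10}$.
- The rest of $\Omega$ has probability $O(r^{-3/10})$, and the bound there is $O(r^{-4/5})$. It contributes at most $O(r^{-11/10})$.
- Off $\Omega$, we use $|\Phi_{1i}|\le1$ and Cauchy–Schwarz. The contribution is smaller than any negative power of $r$.

The sum is negative for large $r$. $\square$

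We use the following result.

**Theorem (Pemantle, 1990, Theorem 1).** *Let $z_{t+1}=z_t+\eta t^{-\gamma}(F(z_t)+n_t)$, where $\gamma\in(1/2,1]$, $F$ is $C^2$, and the $n_t$ are uniformly bounded martingale differences. Suppose $F(0)=0$ and $DF(0)$ has an eigenvalue with positive real part. Suppose also that $\mathbb E[\langle n_t,w\rangle^+\mid\text{past}]\ge c>0$ for all unit $w$ whenever $z_t$ is in a fixed neighborhood of $0$. Then $\mathbb P(z_t\to0)=0$.*

*Proof of Theorem 1.* Take $B\ge r$, $F=-h$ and $n_t=h(\Delta_t)-\Phi(G_t)$. We verify the hypotheses above.

*Smoothness.* In (7), the error shifts $Z$ by $\Gamma_r^{-1/2}\Delta S^{1/2}$. Since $\Phi$ is bounded and $S$ has all moments, differentiating the Gaussian density shows that $h$ is smooth, with
$$Dh(0)[\Delta]=\mathbb E\big[\Phi(\Gamma_r^{1/2}ZS^{1/2})\,\langle Z,\Gamma_r^{-1/2}\Delta S^{1/2}\rangle\big].\tag{10}$$
Also $h(0)=0$, because $\Phi$ is odd.

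*Instability.* Since $\Sigma$ and $\Gamma_r$ are diagonal, $h(O\Delta O')=Oh(\Delta)O'$ for all diagonal sign matrices $O,O'$. It follows that $e_1e_i^\top$ is an eigenvector of $Dh(0)$.

Given $S$, the expectation in (10) integrates a bounded function against a derivative of a Gaussian density. It is therefore continuous in $S\succ0$, and it is bounded by a constant times $\|S\|^{1/2}$. As $B\to\infty$, we have $S\to\Sigma$ in $L^2$, so the eigenvalue tends to
$$\mathbb E[\xi_{1i}\Phi(\xi)_{1i}]/(\Gamma_r)_{11}<0.$$
Thus $DF(0)$ has a positive eigenvalue for large $B$.

*Noise.* For every matrix $w$ of unit Frobenius norm, orthogonal invariance gives
$$\mathbb E\langle w,\Phi(Z)\rangle^2=r^{-2}\,\mathbb E\|\Phi(Z)\|_F^2.$$
This is positive because $\Phi\ne0$ on the window. At $\Delta=0$, the gradient $G$ has an everywhere positive density and $\Phi(G)$ has mean zero. Hence $\operatorname{Var}\langle w,\Phi(G)\rangle>0$. Continuity and compactness make this bound uniform over unit $w$ and small $\Delta$. Finally, a centered variable with $|Y|\le C$ satisfies $\mathbb EY^+\ge\operatorname{Var}(Y)/(2C)$.

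Pemantle's theorem now applies. For a scale-invariant rule, dividing $\Delta$, $\zeta$ and $\eta$ by $\sqrt B$ maps runs with noise covariance $B\Gamma_r$ to runs with noise covariance $\Gamma_r$. This proves the last assertion. $\square$

### A.3 Proof of Theorem 2

**Part (a).** On $\mathcal W_\delta$, for large $r$,
$$\sigma_{\rm res}^2\le\frac{\sigma_{q+1}^2}{r-q}+\delta^2\le4\delta^2.$$
Before normalization, the largest shaped value is $\sigma_{q+1}$. Choose $\delta\le1$ so small that $\delta<s_{q+1}$ and $2\delta\sigma_q\le\sigma_{q+1}^2-\delta\sigma_{q+1}$ throughout the window. This gives the second condition in (4) with $i=q$, and normalization preserves it. Unit Frobenius norm gives $r^{-1/2}\le\|\widehat\sigma\|_\infty\le1$. The rule is scale invariant, so Theorem 1 applies.

**Part (b): extension to momentum.** We work with $\Gamma=B\Gamma_r$ and $\eta\le1$, and obtain a floor $c$ independent of $B$. Rescaling as above then gives $c/B$. Taking $C_B\ge\sqrt B$ makes the claim trivial for the remaining values of $\eta$.

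*Step 1: a potential.* In (6), $\|\widehat M\|_F$ is a constant multiple of $\|R\|_F$. Hence, almost everywhere, $\Phi=\nabla N$, where
$$N(X)=c_0\Big(\frac{\sum_{k\le q}a_k\sigma_k}{\sqrt{r-q}}+\Big(\sum_{k>q}\sigma_k^2\Big)^{1/2}\Big)$$
for a constant $c_0>0$. This function is even and Lipschitz, and it tends to infinity with $\|X\|_F$. With $\kappa^2=(1-\beta)/(1+\beta)$, define
$$P(\Delta)=\mathbb EN(\Delta\Sigma+\kappa\xi),\qquad h_\infty(\Delta)=\mathbb E\Phi(\Delta\Sigma+\kappa\xi).$$
Then $P$ is smooth and even, its sublevel sets are compact, and $\nabla P=h_\infty\Sigma$.

By Gaussian differentiation and scale invariance, the second derivative of $P$ at zero along $e_1e_q^\top$ is a positive multiple of $\mathbb E[\xi_{1q}\Phi(\xi)_{1q}]$. Lemma 1 therefore gives $\min P<P(0)$.

*Step 2: a barrier.* By Sard's theorem and compactness, there are levels $\min P<l_1<l_2<P(0)$ such that $\nabla P\ne0$ on the compact set $\mathcal A=\{l_1\le P\le l_2\}$. Let $V=\chi(P)$, where $\chi$ is smooth and nondecreasing, equal to $0$ below $l_1$ and equal to $1$ above $l_2$. For some $c>0$ independent of $B$, we have $V=1$ wherever $\mathcal E<c$.

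For independent minibatches evaluated at a fixed error $\Delta$, let
$$\bar h_B(\Delta)=\mathbb E\,\Phi\Big((1-\beta)\sum_{j\ge0}\beta^jG^{(j)}(\Delta)\Big).$$
If $B\to\infty$ and $\Delta_B\to\Delta$, the argument of $\Phi$ converges in law to $\Delta\Sigma+\kappa\xi$. Since $\Phi$ is bounded and almost everywhere continuous, $\bar h_B\to h_\infty$ uniformly on $\mathcal A$. On that set, $\langle\nabla P,h_\infty\rangle=\|h_\infty\Sigma^{1/2}\|_F^2$ is bounded away from zero. Hence, for large $B$,
$$\langle\nabla V(\Delta),\bar h_B(\Delta)\rangle\ge0\quad\text{for all }\Delta.\tag{11}$$
Fix such a $B\ge r+2$, so that $\mathbb E\|S^{-1}\|<\infty$. Start in the bounded open set $\{P<l_1\}$. Constants below may depend on $B$, but not on $t$ or $\eta$.

*Step 3: freezing the iterate.* For $1\le L<t$, put $n=t-L$ and define
$$\overline M_t=(1-\beta)\sum_{j\ge0}\beta^jG'_{t-j}(\Delta_n).$$
Here $G'_u$ uses the actual minibatch $u$ for $u\ge n$, and a fresh independent minibatch for $u<n$. Conditional on the minibatches before $n$, the mean of $\Phi(\overline M_t)$ is $\bar h_B(\Delta_n)$.

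Updates have norm at most one. Thus $\|\Delta_u-\Delta_n\|_F\le L\eta_n$ for $n\le u\le t$, and $\|\Delta_u\|_F\le Ct$ for $u\le t$. It follows that
$$\big(\mathbb E\|M_t-\overline M_t\|_F^2\big)^{1/2}\le C(L\eta_n+t\beta^L).$$

Now condition on the fresh minibatches and on all variables through step $t$ except $Z_t$. Then $M_t$ and $\overline M_t$ are Gaussians with the same covariance, and their difference is fixed. Their total variation distance is at most $C\|M_t-\overline M_t\|_F\|S_t^{-1/2}\|$. Cauchy–Schwarz and (11) give
$$\mathbb E\langle\nabla V(\Delta_n),\Phi(M_t)\rangle\ge-C(L\eta_n+t\beta^L).$$
Since $\nabla V$ is bounded and Lipschitz, Taylor's formula yields
$$\mathbb EV(\Delta_{t+1})\le\mathbb EV(\Delta_t)+C\eta_t(L\eta_n+t\beta^L).$$

*Step 4: summing.* Choose $L=O(\log t)$ with $t\beta^L\le t^{-2}$. Beyond a fixed time, $L\le t/2$ and $\eta_n\le2\eta_t$. Each earlier step changes $V$ by at most $C\eta$. Because $2\gamma>1$, the errors sum to at most $C_B\eta$. Since $V(\Delta_1)=0$,
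$$\mathbb P(\mathcal E(W_T)<c)\le\mathbb EV(\Delta_T)\le C_B\eta.\qquad\square$$

### A.4 Proof of the matching guarantees

**Lemma 2.** *If $\Phi$ is bounded and $\langle\Delta,h(\Delta)\rangle>0$ for every $\Delta\ne0$, then $W_t\to W_\star$ almost surely.*

*Proof.* We have
$$\mathbb E[\|\Delta_{t+1}\|_F^2\mid\text{past}]\le\|\Delta_t\|_F^2-2\eta_t\langle\Delta_t,h(\Delta_t)\rangle+C\eta_t^2.$$
Since $\sum\eta_t^2<\infty$, supermartingale convergence (Robbins and Siegmund, 1971) shows that almost surely $\|\Delta_t\|_F$ converges and $\sum\eta_t\langle\Delta_t,h(\Delta_t)\rangle<\infty$. If the limit were positive, continuity of $h$ would eventually bound these inner products away from zero. This contradicts $\sum\eta_t=\infty$. $\square$

**Lemma 3.** *Let $\Phi$ be a bounded rule and $\psi$ a Lipschitz function of the singular values. Suppose that:*

*(i) for each $d'\le d$, on matrices whose last $d-d'$ columns vanish, $\Phi$ is almost everywhere the gradient of the restriction of $\psi$;*

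*(ii) as a function of any one column, with the others fixed, $e^\psi$ is convex and tends to infinity.*

*Then $\langle\Delta,h(\Delta)\rangle>0$ for all $\Delta\ne0$, on every regression problem and at every batch size.*

*Proof.* Condition on $S$ and use its eigenbasis as in (8), with positive eigenvalues first. Then
$$\langle\Delta,\Phi(G)\rangle=\sum_{j:\lambda_j>0}\langle\Delta f_j,\Phi(G)f_j\rangle.$$
Consider a term with $\mu=\lambda_j\Delta f_j\ne0$, and condition on the other columns. Let $\varphi$ denote $\psi$ as a function of column $j$, and let $Y\sim\mathcal N(0,\lambda_j\Gamma/B)$. By (i) and dominated convergence, the conditional mean of this term is $H'(1)/\lambda_j$, where
$$H(t)=\mathbb E\varphi(t\mu+Y).$$

Changing the sign of a column preserves singular values, so $\varphi$ is even. By (ii), it is minimized at zero. For $u>\varphi(0)$, the set $\{\varphi\le u\}$ is compact, convex and symmetric, with nonempty interior. Put
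$$p_u(t)=\mathbb P\big(\varphi(t\mu+Y)\le u\big).$$
This function is positive, even and real analytic, and it tends to zero at infinity. It is also log-concave, because marginals of log-concave functions are log-concave (Prékopa, 1973). Hence it is nonincreasing on $[0,\infty)$.

If $p_u'(1)=0$, evenness and log-concavity would make $p_u$ constant on $[-1,1]$. Analyticity would then make it constant everywhere, which is impossible. So $p_u'(1)<0$.

Now $H(t)=\varphi(0)+\int_{\varphi(0)}^\infty(1-p_u(t))\,du$. Fatou's lemma, applied to right difference quotients, gives
$$H'(1)\ge\int_{\varphi(0)}^\infty-p_u'(1)\,du>0.$$
Thus $\mathbb E[\langle\Delta,\Phi(G)\rangle\mid S]$ is nonnegative, and it is positive when $\Delta S\ne0$. That event has positive probability because the inputs are not supported on $\ker\Delta$. $\square$

*Proof of Theorem 3.* **Sufficiency.** For $\tau>0$, let
$$\Phi_\tau(X)=\sum_{\sigma_k>\tau}\sigma_k^{-1}u_kv_k^\top.$$
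This rule is bounded, and the potential $\psi_\tau$ of Section 4.1 is Lipschitz. Condition (i) holds because $\nabla\sigma_k=u_kv_k^\top$ at simple nonzero singular values.

Let $\wedge^kX$ be the matrix of $k\times k$ minors of $X$, with $\wedge^0X=1$. Its operator norm is $\sigma_1\cdots\sigma_k$, so
$$e^{\psi_\tau(X)}=\max_{0\le k\le r}\tau^{-k}\|\wedge^kX\|_{\rm op}.$$
Each minor is affine in any one column, so this maximum is convex in that column. The term $k=1$ makes it tend to infinity. Lemma 3 therefore applies to every $\Phi_\tau$.

Suppose $w(\sigma)=\sigma g(\sigma)$ is nondecreasing. It is continuous and positive, and $w(0+)=0$ because $g$ is bounded. Thus $dw$ is a nonzero positive measure, and
$$\Phi=\int_0^\infty\Phi_\tau\,dw(\tau),\qquad\int_0^\infty\|\Phi_\tau\|_F\,dw(\tau)\le r\sup g.$$
Fubini's theorem gives $\langle\Delta,h(\Delta)\rangle>0$ for $\Delta\ne0$. Lemma 2 proves consistency.

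**Necessity.** Otherwise, choose $s_1>s_2>0$ with $s_1g(s_1)<s_2g(s_2)$. After rescaling $\eta$, we may assume $g\le1$. By continuity, (4) holds with $q=i=1$ for some $\delta>0$ independent of $r$. Theorem 1 completes the proof. $\square$

*Proof of Proposition 2.* Let $Y=[X,\ \tau I_m]$. Its singular values are $\pi_k=(\sigma_k^2+\tau^2)^{1/2}$ for $k\le m$, where $\sigma_k=0$ for $k>r$. Define
$$\psi(X)=\sum_{k\le K}\log\pi_k+\frac12\log\sum_{k=K+1}^m\pi_k^2.$$
The derivatives $\partial\psi/\partial\sigma_k$ are the coefficients of the stated rule, and each is at most $1/(2\tau)$. So the rule is bounded, $\psi$ is Lipschitz, and condition (i) holds.

For condition (ii), consider the linear map on $\wedge^K\mathbb R^{d+m}$ given by
$$T_X\omega=\big((\wedge^{K+1}Y)(\omega\wedge e_j)\big)_{j=1}^{d+m}.$$
It is affine in each column of $X$. The quantity $\|T_X\omega\|^2$ does not depend on the orthonormal basis $(e_j)$. Computing it in a right singular basis of $Y$ gives
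$$\|T_X\omega\|^2=\sum_{|I|=K}\omega_I^2\prod_{k\in I}\pi_k^2\sum_{j\notin I}\pi_j^2,$$
where $\pi_j=0$ for $j>m$.

Exchanging a value inside $I$ for a larger value outside $I$ never decreases the coefficient of $\omega_I^2$. The largest coefficient therefore occurs at $I=\{1,\dots,K\}$, and $e^{\psi(X)}=\|T_X\|_{\rm op}$. This is convex in each column and is at least $\tau^K\sigma_1$. Lemmas 3 and 2 apply. $\square$
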